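# Unavoidable eigenvalues of the weak Galerkin Schur complement for Stokes flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** The analysis of block preconditioners for the lowest-order weak Galerkin approximation of Stokes flow uses the fact that the nonzero eigenvalues of the preconditioned Schur complement lie in $[\beta^2,d]$. We ask which points attract a positive proportion of the eigenvalues on every quasi-uniform family of meshes. For triangulations of a polygon, these points are shown to be exactly $1$, $3/2$, and $2$. The point $3/2$ is forced by a Fredholm index. Any point other than these three has a neighborhood that contains only $O(N^{1/2})$ of the $N$ eigenvalues on a suitable quasi-uniform family. Moreover, the weak closure of the set of limiting eigenvalue distributions consists of all probability measures on $[1,2]$ that are symmetric about $3/2$. In three dimensions we prove a partial result: the endpoint $d=3$ can be avoided.

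## 1. Introduction

This paper concerns the lowest-order weak Galerkin (WG) discretization of the Stokes problem
$$
-\mu\Delta u+\nabla p=f,\quad \nabla\cdot u=0\quad\text{in }\Omega,\qquad u=g\quad\text{on }\partial\Omega,
$$
where $\Omega\subset\mathbb R^d$, $d=2,3$, is a bounded Lipschitz polygon or polyhedron. Let $S$ be the pressure Schur complement and $M_p$ the pressure mass matrix on a simplicial mesh with $N$ elements. Denote the eigenvalues of $M_p^{-1}S$ by $0=\gamma_1<\gamma_2\le\dots\le\gamma_N$.

Huang and Wang [8] make the singular WG system consistent by modifying its right-hand side. They then derive residual bounds for block preconditioned MINRES and GMRES from the inclusion $\gamma_j\in[\beta^2,d]$, $j\ge2$, where $\beta$ is the inf-sup constant; see also [9]. The continuous Schur complement has its spectrum in $[0,1]$, so every eigenvalue above $1$ is created by the discretization. It is natural to ask which of these eigenvalues belong to the method and which can be removed by choosing the mesh.

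Call a number $\lambda$ *unavoidable* if, for every quasi-uniform family of meshes of $\Omega$ with $h\to0$ and every $\delta>0$,
$$
\liminf_{h\to0}\frac1N\,\#\{j:\ |\gamma_j-\lambda|\le\delta\}>0 .
$$
Our main result is that for $d=2$ the unavoidable numbers are exactly $1$, $3/2$, and $2$ (Theorems 3.1 and 4.1). We also determine the limiting eigenvalue distributions for $d=2$ (Theorem 5.1), and show that $3$ is avoidable for $d=3$ (Proposition 5.1). The meshes constructed in the proofs have large quasi-uniformity constants and serve as existence results.

The role of eigenvalue distributions in Krylov convergence is surveyed in [12]. For staggered finite differences, the eigenvalues different from $1$ are due to the boundary conditions [14, 16]. Distributions for Stokes matrices on structured grids are studied in [7]. For the Crouzeix–Raviart element in the plane, an eigenvalue close to $2$ is equivalent to a large discrete Korn constant, which is known to occur on particular meshes [1, 6, 11]. The endpoints $1$ and $2$ are the elementary part of our classification. Its substance is the midpoint $3/2$ and the exclusion of all other numbers, for which we know of no earlier result.

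Several ideas are borrowed. The passage to conforming linear elements uses the orthogonality behind the discrete Helmholtz decomposition of Arnold and Falk [2]. The obstruction at $3/2$ is an analogue, for meshes without periodicity, of the Nielsen–Ninomiya theorem [13], and its proof was suggested by index arguments for the quantum Hall effect [3]. Opening a spectral gap by attaching local resonators is an idea from graph spectra [15]. We also use the stability of linear elements on Powell–Sabin meshes [17].

Section 2 reduces the Schur complement to simpler quadratic forms. Section 3 treats the three unavoidable points, and Section 4 excludes all others. Section 5 discusses limiting distributions and three dimensions, and Section 6 concludes.

## 2. Weak Galerkin discretization and its Schur complement

A lowest-order WG velocity $u=\{u^\circ,u^\partial\}$ has one vector value on each element $K$ and one on each facet $e_i$, with zero values on $\partial\Omega$. Pressures are piecewise constant. By [8, Section 2],
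$$
\nabla_wu|_K=\sum_i\frac{|e_i|}{|K|}u_i^\partial\otimes n_i+C_K\Big(\frac1{d+1}\sum_iu_i^\partial-u^\circ\Big)\otimes(x-x_K), \tag{1}
$$
where $n_i$ is the outer normal, $x_K$ is the centroid, and $C_K>0$. The weak divergence $\nabla_w\cdot u$ is the trace of the first sum, and
$$
q^TSq=\sup_{u\neq0}\frac{(q,\nabla_w\cdot u)^2}{\|\nabla_wu\|^2}.
$$
Here $\|\cdot\|$ is the $L^2$ norm. We write $N_\partial$ for the number of boundary facets.

Eigenvalues of a quadratic form on a space of vector fields are always taken relative to the squared $L^2$ norm of the elementwise gradient. We often use *interlacing*: restriction to a subspace of codimension $r$ changes the number of eigenvalues in any interval by at most $2r$.

Let $CR$ be the space of Crouzeix–Raviart vector fields with zero means on boundary facets.

**Lemma 2.1.** *Let $\Pi$ be the $L^2$ projection onto $\nabla_hCR$. Then $q^TSq=\|\Pi(qI)\|^2$. The nonzero $\gamma_j$ are the nonzero eigenvalues of $\|\operatorname{div}_hv\|^2$ on $CR$.*

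*Proof.* The first sum in (1) is $\nabla_hv$, where $v\in CR$ has facet means $u^\partial$. The second term is orthogonal to constants on $K$. It can be made zero by the choice of $u^\circ$, which does not affect $\nabla_w\cdot u$. Hence $q^TSq=\sup_v(qI,\nabla_hv)^2/\|\nabla_hv\|^2$, and both assertions follow. ∎

From now until Section 5.2, let $d=2$. Let $X_h$ be the space of continuous piecewise linear vector fields vanishing on $\partial\Omega$. Denote by $\theta_j$ the eigenvalues of $\|\operatorname{div}w\|^2$ on $X_h$.

**Lemma 2.2.** *The $\theta_j$ lie in $[0,1]$ and are symmetric about $1/2$, with multiplicity. For every interval $\mathcal I$,*
$$
\big|\#\{j:\gamma_j\in\mathcal I\}-\#\{j:2-\theta_j\in\mathcal I\}\big|\le CN_\partial ,
$$
*where $C$ depends only on $\Omega$.*

*Proof.* On $X_h$ we have $\|\operatorname{div}w\|^2+\|\operatorname{curl}w\|^2=\|\nabla w\|^2$. Rotating the values of $w$ by a right angle exchanges the two terms on the left. This proves the first assertion.

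Let $Y$ be the orthogonal complement of $\nabla_hCR$ in the piecewise constant matrix fields. Its dimension is $4N-(3N-N_\partial)=N+N_\partial$. Let $\mathsf t$ be the trace map from $Y$ to the pressure space. By Lemma 2.1,
$$
2\|q\|^2-q^TSq=\|\mathsf t^*q\|^2 .
$$
Thus the eigenvalues of $\mathsf t^*\mathsf t$ are the numbers $2-\gamma_j$ and $N_\partial$ additional zeros.

For $w\in X_h$, the rows of the cofactor matrix $\sigma=\operatorname{cof}\nabla w$ have continuous normal components. Elementwise integration by parts shows that $\sigma\in Y$. Moreover, $|\sigma|=|\nabla w|$ and $\operatorname{tr}\sigma=\operatorname{div}w$. Euler's formula gives $\dim X_h=N-N_\partial+2\chi(\Omega)$. Hence $X_h$ embeds isometrically in $Y$ with codimension at most $CN_\partial$, and interlacing applies. ∎

**Lemma 2.3.** *Split a triangle into three at an interior point. Let $\zeta$ be the new hat function, and set*
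$$
T=\int\nabla\zeta\otimes\nabla\zeta=\sum_{i=1}^3\frac{|e_i|}{2d_i}\,n_i\otimes n_i, \tag{2}
$$
*where $d_i$ is the distance from the point to the line containing $e_i$. The fields $\zeta\xi$, $\xi\in\mathbb R^2$, are orthogonal to the old space for both $(\nabla\cdot\,,\nabla\cdot)$ and $(\operatorname{div}\cdot\,,\operatorname{div}\cdot)$. Consequently, the split keeps all the $\theta_j$ and adds the two eigenvalues of $T/\operatorname{tr}T$.*

*Proof.* Old fields have constant gradient on the triangle, and $\int\nabla\zeta=0$. Also $\|\operatorname{div}(\zeta\xi)\|^2=\xi^TT\xi$ and $\|\nabla(\zeta\xi)\|^2=|\xi|^2\operatorname{tr}T$. ∎

## 3. The points $1$, $3/2$, and $2$ are unavoidable

Identify $\mathbb R^2$ with $\mathbb C$, and a field $w$ with the function $\phi=w_1+iw_2$. Set
$$
D=\partial_1-i\partial_2,\qquad b(\phi,\psi)=\int D\phi\,D\psi .
$$
The form $b$ is complex bilinear and symmetric. Since $D\phi=\operatorname{div}w+i\operatorname{curl}w$, fields $w,w'\in X_h$ corresponding to $\phi,\psi$ satisfy
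$$
(\operatorname{div}w,\operatorname{div}w')-\tfrac12(\nabla w,\nabla w')=\tfrac12\operatorname{Re}b(\phi,\psi). \tag{3}
$$
On $C_c^\infty(\mathbb C)$, the form $b$ has inf-sup constant $1$. The next lemma shows that no quasi-uniform mesh inherits this stability.

**Lemma 3.1.** *Consider a triangulation of the whole plane with element diameters at most $1$ and inradii bounded below. Let $X_c$ be its space of compactly supported, continuous, piecewise linear complex functions. Then*
$$
\inf_{0\ne\phi\in X_c}\ \sup_{0\ne\psi\in X_c}\frac{|b(\phi,\psi)|}{\|\nabla\phi\|\,\|\nabla\psi\|}=0 .
$$

*Proof.* Suppose that the infimum is $\kappa>0$. Place the origin away from the vertices and put $\rho=1+|z|$. Let $H$ be the Hilbert space of continuous piecewise linear functions with
$$
\|\phi\|_H^2=\|\rho^{1/2}\nabla\phi\|^2+\|\rho^{-1/2}\phi\|^2<\infty .
$$
Cutting off shows that $X_c$ is dense in $H$. Let $I_h$ denote nodal interpolation. For linear $\phi$ and smooth $f$, the inverse and interpolation estimates on an element read
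$$
\|\nabla\phi\|_K\le C\|\phi\|_K,\qquad
\|\nabla(I_h(f\phi)-f\phi)\|_K\le C\big(\|\nabla f\|_\infty\|\nabla\phi\|_K+\|\nabla^2f\|_\infty\|\phi\|_K\big). \tag{4}
$$
Define bounded operators $G_0,G:H\to H'$ by the bilinear forms
$$
\langle G_0\phi,\psi\rangle=\int\bar z\,D\phi\,D\psi,\qquad \langle G\phi,\psi\rangle=b(I_h(\bar z\phi),\psi).
$$
Since $D\bar z=0$, (4) gives $|\langle(G-G_0)\phi,\psi\rangle|\le C\|\nabla\phi\|\|\nabla\psi\|$. The map $\nabla:H\to L^2$ is compact, because $\rho\to\infty$ and $H$ is locally finite dimensional. Therefore $G-G_0$ is compact. We show that $G$ has index zero and then derive a contradiction.

*Step 1.* We claim that
$$
\|\phi\|_H\le C\big(\|G_0\phi\|_{H'}+\|\rho^{-1/2}\phi\|\big). \tag{5}
$$
For $R=8,16,32,\dots$, choose a cutoff $\eta$ that equals $1$ for $R\le|z|\le2R$, is supported in $R/2\le|z|\le4R$, and satisfies $|\nabla^k\eta|\le CR^{-k}$ for $k\le2$. Set
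$$
\omega_R=\{R/4<|z|<8R\},\qquad f=\eta\bar z/R,\qquad \phi_R=I_h(f\phi),\qquad \varepsilon_R=R^{-1}\|\phi\|_{\omega_R}.
$$
By (4), $\|\nabla\phi_R-f\nabla\phi\|\le C\varepsilon_R$.

Choose $\psi\in X_c$ with $\|\nabla\psi\|=1$ and $|b(\phi_R,\psi)|\ge\frac\kappa2\|\nabla\phi_R\|$. Subtract a constant from $\psi$ so that $\|\psi\|_{\omega_R}\le CR$. Then $\psi_R=I_h(\eta\psi)$ is supported in $\omega_R$ and satisfies
$$
\|\psi_R\|_H\le CR^{1/2},\qquad \|\nabla(\psi_R-\eta\psi)\|\le C/R.
$$
Using the inverse estimate once more, we obtain
$$
R^{-1}\langle G_0\phi,\psi_R\rangle=\int f\,D\phi\,D\psi+R^{-1}\int\bar z\,\psi\,D\eta\,D\phi+O(\varepsilon_R).
$$
The first term on the right is $b(\phi_R,\psi)+O(\varepsilon_R)$. The second equals $-R^{-1}\int\bar z\,\phi\,D(\psi D\eta)=O(\varepsilon_R)$. Since $|f|\ge1$ for $R\le|z|\le2R$, it follows that
$$
R^{1/2}\|\nabla\phi\|_{\{R\le|z|\le2R\}}\le C\,|\langle G_0\phi,R^{-1/2}\psi_R\rangle|+CR^{-1/2}\|\phi\|_{\omega_R}.
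$$
The functions $R^{-1/2}\psi_R$ are bounded in $H$, and their supports have bounded overlap. Squaring and summing over $R$, and using the inverse estimate for $|z|<8$, gives (5).

*Step 2.* Let $\phi\in X_c$ vanish for $|z|<R_0$, where $R_0\ge4$. We solve
$$
\bar zD^2v=-|z|^{-1}\bar\phi\quad\text{in }\mathbb C\setminus\{0\}
$$
by a Fourier series in the polar angle $\vartheta$ and a Fourier transform in $\log r$. The operator $z^2D^2$ multiplies $r^{-1/2+i\tau}e^{in\vartheta}$ by
$$
(n-\tfrac12+i\tau)(n-\tfrac52+i\tau),
$$
whose modulus is at least $c(1+n^2+\tau^2)$. The equation prescribes $z^2D^2v$ as a function of modulus $|\phi|$. Plancherel's theorem therefore gives a solution with
$$
\sum_{k=0}^2\big\||z|^{k-1/2}\nabla^kv\big\|\le C\|\rho^{-1/2}\phi\| .
$$
After cutting $v$ off inside $|z|<2$, the same bound holds with $\rho$ in place of $|z|$. In particular $\|I_hv\|_H\le C\|\rho^{-1/2}\phi\|$. Integration by parts and the interpolation estimate yield
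$$
\int\frac{|\phi|^2}{|z|}=\int\bar z\,D\phi\,Dv\le|\langle G_0\phi,I_hv\rangle|+C\|\rho^{-1/2}\nabla\phi\|\,\|\rho^{3/2}\nabla^2v\| .
$$
Hence
$$
\|\rho^{-1/2}\phi\|\le C\|G_0\phi\|_{H'}+CR_0^{-1}\|\phi\|_H,
$$
with $C$ independent of $R_0$.

*Step 3.* Fix $R_0$ large. By Steps 1 and 2 and density, $G_0$ is bounded below on a closed subspace of finite codimension. It thus has closed range and finite-dimensional kernel. By symmetry, its kernel is the annihilator of its range. So $G_0$, and with it $G$, is Fredholm of index zero.

The function $\phi_0=I_h(1/\bar z)$ belongs to $H$. Since $I_h(\bar z\phi_0)=1$, we have $G\phi_0=0$. As the index is zero, there is a nonzero $\psi\in H$ with $\langle G\phi,\psi\rangle=0$ for all $\phi\in H$.

The map $\phi\mapsto I_h(\bar z\phi)$ is a bijection of $X_c$, because no vertex lies at the origin. Hence $b(\psi,\cdot)=0$ on $X_c$. By density the assumed inf-sup inequality applies to $\psi$, so $\nabla\psi=0$. But $H$ contains no nonzero constant. This is a contradiction. ∎

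**Theorem 3.1.** *For $d=2$, the numbers $1$, $3/2$, and $2$ are unavoidable.*

*Proof.* Fix a quasi-uniform family and $\delta>0$. Since $N_\partial=O(N^{1/2})$, Lemma 2.2 reduces the claim to finding $cN$ of the $\theta_j$ within $\delta$ of each of $0$, $1/2$, and $1$. For fixed $R$ and small $h$, the domain contains at least $c_RN$ disjoint discs of radius $Rh$.

On each disc, interpolate a scaled copy of a fixed smooth, compactly supported, divergence-free field. For large $R$, the interpolants satisfy $\|\operatorname{div}w\|\le CR^{-1}\|\nabla w\|$, and so do their linear combinations. The min–max principle settles the point $0$, and symmetry settles the point $1$.

For the point $1/2$, we claim that there is an $R$ such that every disc $U\subset\Omega$ of radius $Rh$ supports a nonzero $\phi\in X_h$ with
$$
|b(\phi,\psi)|\le\delta\|\nabla\phi\|\,\|\nabla\psi\|_U\qquad\text{for all }\psi\in X_h. \tag{6}
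$$
Otherwise, take counterexamples with $R\to\infty$, center them at the origin, and rescale to $h=1$. By quasi-uniformity, a subsequence converges locally to a triangulation of the plane: on each finite patch the connectivity is eventually constant and the vertices converge.

For any $\delta'>0$, Lemma 3.1 gives a function $\phi$ on the limit mesh whose supremum in that lemma is at most $\delta'$. Let its support lie in $|z|<r$, with $r\ge2$. Given any continuous piecewise linear $\psi$, subtract its mean over $|z|<3r$, multiply by a cutoff between the radii $r$ and $2r$, and interpolate. This does not change $b(\phi,\psi)$. Hence (4) and the Poincaré inequality give
$$
|b(\phi,\psi)|\le C\delta'\|\nabla\phi\|\,\|\nabla\psi\|_{\{|z|<3r\}},
$$
with $C$ independent of $r$. This inequality involves a fixed finite patch. It persists, with $2C\delta'$ and radius $4r$, under small movements of the vertices. Taking $2C\delta'<\delta$ contradicts the choice of the counterexamples and proves the claim.

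Now take one function satisfying (6) in each of the disjoint discs. By the Cauchy–Schwarz inequality, every $\phi$ in their span satisfies $|b(\phi,\psi)|\le\delta\|\nabla\phi\|\|\nabla\psi\|$ for all $\psi\in X_h$. By (3) and the spectral theorem, at least $c_RN$ of the $\theta_j$ lie within $\delta/2$ of $1/2$. ∎

## 4. Every other point can be avoided

Fix $\theta\in(1/2,1)$ and set
$$
a(w,w')=(\operatorname{div}w,\operatorname{div}w')-\theta(\nabla w,\nabla w').
$$
We work with periodic meshes on flat tori made of arbitrarily many periods, and with continuous piecewise linear fields modulo constants. A symmetric form is called *stable* if its eigenvalues are bounded away from zero independently of the size of the torus.

Our aim is a periodic mesh on which $a$ is stable. We first stabilize $a$ by a penalty term, and then reproduce the effect of that term by refining the mesh.

### 4.1. A penalized form

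Take the equilateral lattice of unit side with one horizontal direction, and let $\mathcal T_0$ be its barycentric subdivision. Each triangle of $\mathcal T_0$ has as vertices a lattice point $P$, a midpoint $M$, and a centroid $Z$. Its angles there are $30^\circ$, $90^\circ$, and $60^\circ$. Let $X_0$ be the corresponding space of fields.

The four edges at a midpoint lie on two perpendicular lines. By continuity, the jump of $\nabla w$ across one line equals the change of slope of $w$ along the other. We therefore have the following *crossing property*: for $q\in\operatorname{div}X_0$, the jumps of $q$ across two opposite edges at a midpoint are equal.

The next lemma is the periodic version of the Powell–Sabin stability in [17].

**Lemma 4.1.** *Every $q\in\operatorname{div}X_0$ is the divergence of some $w\in X_0$ with $\|\nabla w\|\le C\|q\|$, where $C$ is an absolute constant.*

*Proof.* Take a Clément interpolant of $u=\nabla\Delta^{-1}q$. Adjust its normal values at the midpoints so that it has the same flux as $u$ through each lattice edge. This standard construction gives $w_1\in X_0$ with $\|\nabla w_1\|\le C\|q\|$, such that $q-\operatorname{div}w_1$ has mean zero on each lattice triangle.

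Next adjust the tangential value at each midpoint. By the crossing property, this can remove the jumps of the remainder across both edges $MZ$ there. It does not change the means. The remainder is now constant on each of the three triangles joining a centroid to a lattice edge, and has mean zero. It is removed by adjusting the value at the centroid. All these corrections are local and bounded. ∎

Cut each horizontal strip of the lattice into parallelograms of $2L$ lattice triangles, in a periodic pattern. Define a periodic set $E$ of edges of $\mathcal T_0$ consisting of:

- all edges $PZ$;
- one edge $MZ$ at each midpoint on the boundary of a parallelogram;
- one edge $MP$ at each midpoint inside a parallelogram.

Set $J_E(q)=\sum_{e\in E}[q]_e^2$, where $[q]_e$ is the jump across $e$.

**Lemma 4.2.** *There are $L$ and $\Lambda>0$ such that $a(w,w)+\Lambda J_E(\operatorname{div}w)$ is stable on $X_0$.*

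*Proof.* Let $q\in\operatorname{div}X_0$, and let $\bar q$ be its average on each parallelogram. By the crossing property, $J_E$ controls the jumps across both edges $MP$ at an interior midpoint, and across both edges $MZ$ at a boundary midpoint.

Within a parallelogram, the edges $PZ$ and $MP$ connect all triangles at a given lattice point. The edges $MZ$ connect the triangles at consecutive lattice points of its boundary. Every lattice point of the parallelogram lies on that boundary, so all its triangles are connected. Thus
$$
\|q-\bar q\|\le C_LJ_E(q)^{1/2}.
$$

On each strip, restrict $\bar q$ to the midline, mollify at scale $L^{1/2}$, and extend the result as a constant in $x_2$. The function $\tilde q$ obtained in this way has mean zero on the torus, and
$$
\|\tilde q-\bar q\|+\|\partial_1\tilde q\|\le CL^{-1/4}\|q\| .
$$
Let $u=\nabla\Delta^{-1}\tilde q$. Then $\|\nabla u\|=\|\tilde q\|$ and $\|\partial_1\nabla u\|=\|\partial_1\tilde q\|$. Inside each strip,
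$$
\partial_2^2u_1=\partial_1\partial_2u_2,\qquad \partial_2^2u_2=-\partial_1\partial_2u_1 .
$$
So $u$ is $H^2$ on each strip and is continuous, and $\|\nabla(u-I_hu)\|\le CL^{-1/4}\|q\|$. Applying Lemma 4.1 to $q-\operatorname{div}I_hu$, we find $w\in X_0$ with $\operatorname{div}w=q$ and
$$
\|\nabla w\|\le(1+CL^{-1/4})\|q\|+C_LJ_E(q)^{1/2}.
$$
The same bound holds for the preimage of least energy. Choose first $L$ and then $\Lambda$ large. On the orthogonal complement of the divergence-free fields we then have
$$
\|\operatorname{div}w\|^2+\Lambda J_E(\operatorname{div}w)\ge\tfrac{1+\theta}2\|\nabla w\|^2 .
$$
Hence every eigenvalue of the penalized form is either $-\theta$ or at least $(1-\theta)/2$. ∎

### 4.2. Replacing the penalty by mesh refinement

We now keep $L$ and $\Lambda$ fixed. The first refinement gives each penalized edge its own pair of triangles.

**Lemma 4.3.** *There are a periodic refinement $\mathcal T_1$ of $\mathcal T_0$ and a periodic set $E_1$ of its edges with the following properties.*

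1. *The form $a(w,w)+\Lambda J_{E_1}(\operatorname{div}w)$ is stable.*
2. *Each triangle has exactly one edge in $E_1$.*
3. *Each edge in $E_1$ has an endpoint at which both adjacent triangles have angles greater than $45^\circ$.*

*Proof.* At each midpoint $M$, take the edge of $E$ that starts there, with unit tangent $t$. Split it at $M'=M+\epsilon t$, and join $M'$ to the two opposite vertices. Let $E_1$ consist of the edges $PZ$ and $MM'$. Property 2 is immediate. Property 3 holds at $Z$ and at $M$ when $\epsilon$ is small.

On $X_0$, the new penalized form equals the old one. Let $\varphi$ be the hat function of $M'$. The two opposite vertices are collinear with $M$. Hence $\nabla\varphi=t/\epsilon$ on both thin triangles, and $\nabla\varphi$ has no jump across $MM'$. On the other two triangles of its support, $\nabla\varphi=O(1)$.

Write the new fields as $\sqrt\epsilon\,\varphi\,\xi$ with $\xi\in\mathbb R^2$. The two thin triangles have total area $c_M\epsilon$, with $c_M>0$ independent of $\epsilon$. The diagonal block of these fields in the penalized form therefore tends to $c_M(t\otimes t-\theta I)$, which is invertible. Their couplings with $X_0$ and with one another are local and of size $O(\sqrt\epsilon)$. The energy inner product likewise tends to a block diagonal one, with new blocks $c_MI$. These limits are uniform in the size of the torus. Property 1 follows from Lemma 4.2 for a sufficiently small fixed $\epsilon$. ∎

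**Lemma 4.4.** *There is a periodic refinement $\mathcal T_2$ of $\mathcal T_1$ on which $a$ itself is stable.*

*Proof.* We refine separately the two triangles at each $e\in E_1$. Choose coordinates in which $e$ runs from $0$ to $(\ell,0)$, where $0$ is the endpoint in property 3. Let $t=(1,0)$ and $n=(0,1)$. Define $\alpha_0\in(0,\pi/4)$ by $\cos^2\alpha_0=\theta$.

*First split.* Split the two triangles at the interior points $p^\pm=r(\cos\alpha,\pm\sin\alpha)$, with $\alpha$ close to $\alpha_0$. Let $\zeta^\pm$ be the hat functions after this split. By Lemma 2.3, the fields $\zeta^\pm\xi$ are $a$-orthogonal to the fields on $\mathcal T_1$. Their blocks are $T^\pm-\theta(\operatorname{tr}T^\pm)I$.

For $\alpha=\alpha_0$, the determinant of each block is a rational function of $r$, by (2). It is not identically zero: when $p^\pm$ approaches the side opposite $0$, the eigenvalues of $T^\pm/\operatorname{tr}T^\pm$ tend to $0$ and $1$. Fix $r$ so that both points are interior and both blocks are invertible. This remains true for $\alpha$ near $\alpha_0$.

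*Second split.* Split $e$ at $(\epsilon,0)$, where $\epsilon$ is a new small parameter, and join this point to $p^\pm$. Let $\varphi$ be its hat function. Let $w$ be any field on the mesh before this split. Write the jump of $\nabla w$ from the lower to the upper side of $e$ as $j\otimes n$. Since $\int_e\varphi=\ell/2$, integration by parts gives
$$
a(w,\varphi\xi)=-\tfrac\ell2\,\xi\cdot(n\otimes n-\theta I)j,\qquad j\cdot n=[\operatorname{div}w]_e . \tag{7}
$$
In particular, the coupling of $\varphi\xi$ with $\zeta^\pm\xi'$ is bounded as $\epsilon\to0$.

The two thin triangles each have area $\frac12\epsilon r\sin\alpha$, and on them $\nabla\varphi=\epsilon^{-1}(1,\mp\cot\alpha)$. Elsewhere $\nabla\varphi=O(1)$. After elimination of the fields $\zeta^\pm\xi'$, the block of $\varphi\xi$ in the basis $(t,n)$ is therefore
$$
\mathsf K=\frac r{\epsilon\sin\alpha}\begin{pmatrix}\sin^2\alpha-\theta&0\\0&\cos^2\alpha-\theta\end{pmatrix}+O(1).
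$$
The remainder is continuous in $\alpha$ and uniformly bounded near $\alpha_0$.

*Tuning.* Put $k=\ell^2(1-\theta)^2/(4\Lambda)$. By the intermediate value theorem, there is $\alpha=\alpha_0+O(\epsilon)$ with $\mathsf K_{nn}=-k$. Since
$$
\sin^2\alpha_0-\theta=1-2\theta\ne0, \tag{8}
$$
we have $|\mathsf K_{tt}|\to\infty$. Hence $\mathsf K^{-1}\to-k^{-1}n\otimes n$.

For a field $w$ on $\mathcal T_1$, formula (7) shows that eliminating $\varphi\xi$ adds to $a(w,w)$ a quadratic form in $j$. As $\epsilon\to0$, this form converges to
$$
\frac{\ell^2(1-\theta)^2}{4k}(j\cdot n)^2=\Lambda[\operatorname{div}w]_e^2 .
$$

By property 2, the fields added for different edges have supports with disjoint interiors. There are finitely many edges modulo the period. Thus the form obtained by eliminating all new fields converges in operator norm to the stable form of Lemma 4.3, uniformly in the size of the torus. Fix $\epsilon$ so small that it is stable. The eliminated blocks are local, invertible, and of finitely many types. Block elimination therefore gives a uniform bound on the inverse of $a$ on $\mathcal T_2$. ∎

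Condition (8) fails at $\theta=1/2$, in agreement with Lemma 3.1.

**Theorem 4.1.** *Let $d=2$ and $\lambda\notin\{1,3/2,2\}$. There are $\delta>0$ and a quasi-uniform family of triangulations of $\Omega$ for which only $O(N^{1/2})$ eigenvalues lie in $[\lambda-\delta,\lambda+\delta]$. Consequently, the unavoidable numbers are exactly $1$, $3/2$, and $2$.*

*Proof.* For $\lambda\notin[1,2]$, any quasi-uniform family works, by Lemma 2.2. By the symmetry in that lemma, it remains to treat $\lambda=2-\theta$ with $\theta\in(1/2,1)$.

Take a quasi-uniform family that agrees with the equilateral lattice of side $h$ outside a boundary strip of width $O(h)$. Such meshes are standard; the strip can be filled by constrained Delaunay refinement [4]. Subdivide barycentrically, and perform the splits of Lemmas 4.3 and 4.4 away from the strip. The splits have finitely many shapes, so the family remains quasi-uniform.

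Let $X'\subset X_h$ consist of the fields supported where the mesh agrees with $h\mathcal T_2$. Its codimension is $O(h^{-1})$. Place $\Omega$ in a torus carrying $h\mathcal T_2$, and let $X''$ consist of the fields on the torus supported outside $\Omega$. The spaces $X'$ and $X''$ are orthogonal for both forms. Their sum has codimension $O(h^{-1})$ in the space on the torus.

By Lemma 4.4 and scale invariance, the form $\|\operatorname{div}w\|^2$ on the torus has no eigenvalue in a fixed neighborhood of $\theta$. By interlacing, it has $O(h^{-1})$ eigenvalues there on $X'$, and hence also on $X_h$. Lemma 2.2 gives the bound for the $\gamma_j$. The last assertion follows from Theorem 3.1. ∎

## 5. Limiting distributions and the three-dimensional case

### 5.1. Limiting distributions in two dimensions

A *limiting distribution* is a weak limit of $N^{-1}\sum_j\delta_{\gamma_j}$ along a sequence of meshes of $\Omega$ with $h\to0$ and $N_\partial/N\to0$. Shape regularity is not required in this definition.

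**Theorem 5.1.** *For $d=2$, the limiting distributions are exactly the probability measures on $[1,2]$ that are symmetric about $3/2$. Those arising from quasi-uniform families are weakly dense among them.*

*Proof.* Necessity follows from Lemma 2.2.

For the converse, fix $\theta\in(1/2,1)$ and a triangle with an angle $\omega$ such that $|\cos\omega|<2\theta-1$. Let a split point approach this corner along a ray. By (2), $T/\operatorname{tr}T$ tends to
$$
s\,n_1\otimes n_1+(1-s)\,n_2\otimes n_2,
$$
where $s$ runs through $(0,1)$ as the ray turns. The larger eigenvalue of this matrix ranges over $[(1+|\cos\omega|)/2,1)$. By continuity, there are split points arbitrarily close to the corner that add exactly the eigenvalues $\theta$ and $1-\theta$. The subtriangle opposite the corner has an angle arbitrarily close to $\omega$. Starting from a right triangle, we can therefore repeat the operation any number $m$ of times.

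Take the barycentrically subdivided family from the proof of Theorem 4.1. All but $O(N^{1/2})$ of its triangles are congruent right triangles. Given finitely many $\theta^{(i)}\in(1/2,1)$ and weights $p_i$ summing to one, apply $m$ splits with parameter $\theta^{(i)}$ to a proportion $p_i$ of them. For fixed $m$, the family is quasi-uniform. By Lemmas 2.2 and 2.3, a subsequence has the limiting distribution
$$
\frac{\nu_0}{2m+1}+\frac m{2m+1}\sum_ip_i\big(\delta_{2-\theta^{(i)}}+\delta_{1+\theta^{(i)}}\big),
$$
where $\nu_0$ is a limiting distribution of the initial family. Measures of this form are weakly dense in the symmetric probability measures on $[1,2]$. A diagonal choice of meshes then realizes each symmetric measure. ∎

### 5.2. The endpoint in three dimensions

In the plane, the upper bound $d$ of [8] is unavoidable. This is no longer true for tetrahedra.

**Proposition 5.1.** *For $d=3$, there are $c>0$ and a quasi-uniform family of meshes of $\Omega$ for which only $O(N^{2/3})$ eigenvalues exceed $3-c$.*

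*Proof.* Let $e_1,e_2,e_3$ be the coordinate vectors and $\mathbf 1=e_1+e_2+e_3$. The Freudenthal mesh consists of the tetrahedra with vertices
$$
z,\quad z+e_i,\quad z+e_i+e_j,\quad z+\mathbf 1\qquad(z\in\mathbb Z^3,\ i\neq j).
$$
Move each vertex $z$ by $\epsilon f(z_1+z_2+z_3)\mathbf 1$. Here $f$ has period four and values $1,1,-1,-1$, and $\epsilon>0$ is small and fixed.

Every face contains an edge of the type $(z,z+e_i+e_j)$. Four faces meet along such an edge. Before the movement, their remaining vertices are
$$
z+e_i,\quad z+\mathbf 1,\quad z+e_j,\quad z-e_k,\qquad\{i,j,k\}=\{1,2,3\},
$$
which form a parallelogram. The movement translates one diagonal by $\epsilon\mathbf 1$ and the other by $-\epsilon\mathbf 1$. Since $\mathbf 1$ is not parallel to the parallelogram, the moved points $y_1,\dots,y_4$ are affinely independent.

Let $v$ be a compactly supported Crouzeix–Raviart field on the moved mesh. Write $\nabla_hv=sI+\mathsf E$ with $\operatorname{tr}\mathsf E=0$. On a face $F$ with centroid $x_F$, the jump of $v$ is $([s]I+[\mathsf E])(x-x_F)$. Taken cyclically around one of the edges above, the jumps of $s$ sum to zero. So do the jumps of $v$ at any point of the edge. Since $x_{F_l}-y_l/3$ is independent of $l$, we obtain
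$$
\sum_{l=1}^4[s]_l=0,\qquad \Big|\sum_{l=1}^4[s]_l\,y_l\Big|\le C\max|\mathsf E|,
$$
where the maximum is over the four tetrahedra at the edge. Affine independence gives $|[s]_l|\le C\max|\mathsf E|$. Hence $\sum_F\|[v]\|_F^2\le C\|\mathsf E\|^2$.

Averaging at the vertices gives a continuous, compactly supported field $\tilde v$ with $\|\nabla_h(v-\tilde v)\|^2\le C\sum_F\|[v]\|_F^2$; see [10, Theorem 2.2]. Because $\|\operatorname{div}\tilde v\|\le\|\nabla\tilde v\|$, the trace-free part of $\nabla\tilde v$ has squared norm at least $\frac23\|\nabla\tilde v\|^2$. Therefore
$$
\|\nabla_hv\|\le C\|\mathsf E\| . \tag{9}
$$
Under $v(x)\mapsto Av(A^{-1}x)$, both $\nabla_hv$ and $\mathsf E$ are conjugated by $A$. So (9) holds on affine images of the mesh, with a constant depending on the condition number of $A$. It implies
$$
\|\operatorname{div}_hv\|^2=3\|\nabla_hv\|^2-3\|\mathsf E\|^2\le(3-c)\|\nabla_hv\|^2 . \tag{10}
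$$

Finally, refine a fixed tetrahedral mesh of $\Omega$ by edgewise subdivision [5]. Each coarse element then carries an affine image of part of the Freudenthal mesh. Move the vertices interior to the coarse elements as above. Inequality (10) holds for the fields in $CR$ that vanish on all elements touching a coarse face. These form a subspace of codimension $O(h^{-2})$. Lemma 2.1 and the min–max principle complete the proof. ∎

## 6. Conclusions

We have separated the part of the WG Schur complement spectrum that is fixed by the method from the part that depends on the mesh. On quasi-uniform triangulations of a polygon, a positive proportion of the eigenvalues always lies near each of $1$, $3/2$, and $2$, and no other number has this property. In particular, no such family makes the spectrum of $M_p^{-1}S$ cluster at only one or two points. Up to weak closure, the only constraints on the limiting distribution are its support in $[1,2]$ and its symmetry about $3/2$.

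These results carry over to the preconditioned saddle point matrices of [8]. Each nonzero $\gamma_j$ gives the eigenvalue $\gamma_j$ under the block triangular preconditioner, and the pair $(1\pm\sqrt{1+4\gamma_j})/2$ under the block diagonal one.

Our counts leave $O(N_\partial)$ eigenvalues uncontrolled, so they do not by themselves improve worst-case iteration bounds. In three dimensions we have shown only that the endpoint $3$ is avoidable. The full set of unavoidable numbers for tetrahedral meshes remains open.
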